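\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\naf}{\mathit{not}\ }
\newcommand{\lit}[1]{\mathit{#1}}
\newcommand{\gli}[1]{#1^{\mathrm{x}}}
\newcommand{\req}{\mathit{req}}
\newcommand{\code}{\mathit{code}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\EXP}{\textup{\textsc{exptime}}}
\newcommand{\EEXP}{\textup{2-\textsc{exptime}}}

\title{Guarded Open Answer Set Programming via Ranked Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heymans, Van Nieuwenborgh and Vermeir showed that predicate satisfiability
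under the open answer set semantics is \EEXP-complete for guarded programs,
for loosely guarded programs, and for guarded programs with generalized
literals. For the last class it is \EXP-complete when width and arity are
bounded. Their upper bounds rest on a translation into guarded fixed point
logic, and thereby on two-way alternating tree automata.

We give a direct proof of these results. The upper bounds come from plain type
elimination and use no fixed point logic, automata, or games. A type ranks the
facts about a few elements, and its successors must keep the order of the
shared facts without raising their ranks. A short lexicographic argument bounds
the ranks that are needed. The upper bounds also cover loosely guarded programs
with generalized literals, and the single exponential one requires bounded
width only. Both lower bounds come from one encoding of alternating Turing
machines.
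\end{abstract}

\noindent\textbf{Keywords:} Answer Set Programming, Open Domains, Guarded
Programs, Type Elimination

\section{Introduction}

Take the rule $p(X)\gets f(X,Y),p(Y)$, and let $f$ be chosen freely. In open
answer set programming the universe is chosen freely too, so it may contain an
infinite chain $f(x_0,x_1),f(x_1,x_2),\ldots$. If $p$ is made true along this
chain, then every $p(x_i)$ is supported by a rule and no support is circular.
Yet no $p(x_i)$ has a derivation, and $p$ is empty in every open answer set.
The main task of a decision procedure is to exclude such infinite regress while
looking at only a few elements at a time.

Heymans, Van Nieuwenborgh and Vermeir \cite{hvv} settled the complexity of
this problem for programs whose rules are guarded. Their main theorem is that
satisfiability checking is \EEXP-complete for \emph{guarded programs} (GPs),
\emph{loosely guarded programs} (LGPs), and \emph{guarded generalized programs}
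(GgPs), whose rule bodies may contain universally quantified implications. For
\emph{bound} GgPs, i.e., those of bounded width and arity, it is
\EXP-complete.

In \cite{hvv}, a program is given guards in its heads, rewritten to use a
single predicate, and translated into (loosely) guarded fixed point logic. The
upper bounds then follow from the theorem of Gr\"adel and Walukiewicz
\cite{gw}. That theorem is proved with two-way alternating automata on infinite
trees, whose emptiness test relies on positional determinacy of parity games
and on determinization of automata on infinite words; see \cite{vardi}. The
lower bounds are imported from the guarded fragment \cite{graedel}, by way of
Datalog \textsc{lite} \cite{lite}, and from computation tree logic. We know of
no other proof of the full theorem.

Our proof works on the program as it is given. An open answer set ranks its
facts by the order in which they are derived, and a \emph{type} is the part of
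such a ranking that concerns a few elements. We glue types into a tree under
the following condition:
\begin{quote}
A child orders the facts it shares with its parent as the parent does, and
gives none of them a higher rank.
\end{quote}
This excludes infinite regress, including regress that moves up and down the
tree. Since a child may \emph{lower} ranks, doubly exponentially many ranks
turn out to suffice. The algorithm lists the types with such ranks and deletes
those that lack a required child.

The upper bounds are proved from the definitions, for all the classes at once.
They hold for loosely guarded generalized programs, which \cite{hvv} leaves for
later work, and the \EXP{} bound needs bounded width but not bounded arity. The
lower bounds use one external result, the characterization of deterministic
time by alternating space \cite{cks}.

Several ingredients are borrowed. Describing answer sets by a well-founded
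order of support is due to Fages \cite{fages}. Type elimination goes back to
Pratt \cite{pratt}, and gluing types into a tree is the usual construction for
the guarded and loosely guarded fragments \cite{abn,benthem}. Choosing
lexicographically least tuples of ordinals is the method of signatures
\cite{se} and progress measures \cite{klarlund,jurdzinski}, and the lists of
Section~\ref{sec:bounded} play the role of appearance records \cite{gh}.
Bounded counters replace an infinitary condition in \cite{kv,sf}, where the
bound is justified by determinization. What we contribute is the gluing
condition above and the direct bound on its ranks.

Procedures close in spirit exist for the two-way alternation-free
$\mu$-calculus: a tableau method \cite{tanabe} and a cyclic proof system
\cite{rv}. In \cite{ds}, an \EXP{} bound is obtained for $\mathcal{ALCI}$
terminologies under a stable model semantics. In those settings a recursively
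defined fact concerns a single element. Here it concerns a tuple, may be
visible along a whole infinite branch of the tree, and may depend on infinitely
many facts along that branch.

Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:rankings}
describes open answer sets by rankings, and Section~\ref{sec:types} makes this
description local. Section~\ref{sec:bounded} bounds the ranks and gives the
algorithm. Section~\ref{sec:hard} proves the lower bounds and states the main
theorem, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Open Answer Set Programming}

We use the syntax and semantics of \cite{hvv}. Terms are variables or
constants. An atom is either \emph{regular}, $p(\mathbf t)$, or an equality
$s=t$, and a \emph{literal} is $a$ or $\naf a$ for an atom $a$. A
\emph{generalized literal} has the form $\forall\bY\cdot\phi\Rightarrow\psi$,
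with $\phi$ a boolean combination of atoms and $\psi$ an atom.

A \emph{rule} $\alpha\gets\beta$ has a head $\alpha$, read disjunctively, and a
body $\beta$, read conjunctively. Both are finite sets of literals, except that
$\beta$ may also contain generalized literals. We write $\beta^+$ for the atoms
that belong to $\beta$, $\beta^-$ for the atoms $a$ with $\naf a\in\beta$, and
$\gli\beta$ for the generalized literals in $\beta$; likewise for $\alpha$. The
set $\alpha^+$ must be empty or consist of one regular atom. A rule
$p(\mathbf t)\lor\naf p(\mathbf t)\gets{}$ is \emph{free}. A \emph{generalized
program} (gP) is a finite set of rules.

Let $P$ be a gP and $C$ its set of constants. A \emph{universe} is a nonempty
countable set $U\supseteq C$. An \emph{instance over} $U$ of a rule or formula
results from replacing its free variables by elements of $U$. Let $M$ be a set
of ground regular atoms over $U$. These atoms are true in $M$, the other
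regular atoms are false, and equality is identity. An instance
$g=\forall\bY\cdot\phi\Rightarrow\psi$ \emph{requires} the atoms in
\[
\req(g)=\{\psi[\by]\mid \by\text{ a tuple over }U,\ M\models\phi[\by]\},
\]
where $[\by]$ substitutes $\by$ for $\bY$. A rule instance $\alpha\gets\beta$ is
\emph{unblocked} if the atoms in $\alpha^-$ are true and those in $\beta^-$ are
false. The \emph{reduct} of $P$ w.r.t.\ $(U,M)$ consists of the possibly
infinite rules
\[
\alpha^+\gets\beta^+\cup\bigcup_{g\in\gli\beta}\req(g)
\]
for the unblocked instances over $U$ of rules of $P$. (This performs the
GeLi-reduct and the GL-reduct of \cite{hvv} in one step.) The pair $(U,M)$ is
an \emph{open answer set} if $M$ is a subset minimal model of the reduct. A
predicate $q$ is \emph{satisfiable} w.r.t.\ $P$ if some open answer set
contains a $q$-atom.

\subsection{Guarded Programs}

A set of atoms \emph{covers} a set of variables if any two distinct variables
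of that set occur together in one of the atoms. A rule $\alpha\gets\beta$ is
\emph{loosely guarded} if
\begin{itemize}
\item $\beta^+$ covers the free variables of the rule, and
\item in each generalized literal $\forall\bY\cdot\phi\Rightarrow\psi$ of the
rule, the conjuncts of $\phi$ that are atoms cover all variables of that
generalized literal, free or bound.
\end{itemize}
It is \emph{guarded} if, in each case, a single one of these atoms contains all
the variables concerned. A gP is an LGgP (a GgP) if its non-free rules are
loosely guarded (guarded). LGPs and GPs are the LGgPs and GgPs without
generalized literals. Thus GPs are the smallest of the four classes and LGgPs
the largest.

The \emph{width} of $P$ is the least $w\geq1$ such that each rule has at most
$w$ free variables and each generalized literal has at most $w$ variables in
all. A class of programs is \emph{bound} if both the width and the arity of
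predicates are bounded by a constant.

\section{Open Answer Set Programming via Rankings}\label{sec:rankings}

In this section, we replace the minimality of an open answer set by an order of
derivation, as in \cite{fages}. Generalized literals take part in this order
just as atoms do. Fix a gP $P$. A \emph{fact over} a set $B\supseteq C$ is an
instance over $B$ of a regular atom or a generalized literal that occurs
anywhere in $P$.

\begin{definition}
A \emph{ranking} $\tau$ consists of a universe $B_\tau$ and an injective
partial map $\rho_\tau$ from the facts over $B_\tau$ to the ordinals. A fact is
\emph{true} in $\tau$ if it has a rank and \emph{false} otherwise. Equality,
$\mathit{not}$ and the boolean connectives have their usual meaning. For true
facts we write $a<_\tau b$ if $\rho_\tau(a)<\rho_\tau(b)$. We say that $a$
\emph{precedes} $b$ if $a<_\tau b$ or $a$ is a true equality.

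The ranking is \emph{coherent} if the following hold over $B_\tau$.
\begin{enumerate}
\item[(C1)] Every rule instance with a true body has a true literal in its head.
\item[(C2)] If $g=\forall\bY\cdot\phi\Rightarrow\psi$ is a true fact and
$\phi[\by]$ is true, then $\psi[\by]$ precedes $g$.
\end{enumerate}
The \emph{demands} of $\tau$ are its true regular atoms and its false
generalized literals. A \emph{witness} for a true atom $a$ is an unblocked rule
instance $\alpha\gets\beta$ over $B_\tau$ such that $\alpha^+=\{a\}$ and all
members of $\beta^+\cup\gli\beta$ precede $a$. A \emph{witness} for a false
$\forall\bY\cdot\phi\Rightarrow\psi$ is a tuple $\by$ over $B_\tau$ with
$\phi[\by]$ true and $\psi[\by]$ false.
\end{definition}

\begin{theorem}\label{th:ranking}
Let $P$ be a gP. Then $(U,M)$ is an open answer set of $P$ iff $M$ is the set
of true regular atoms of a coherent ranking with universe $U$ in which every
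demand has a witness.
\end{theorem}

\begin{proof}
Let $R$ be the reduct w.r.t.\ $(U,M)$. Let $T$ consist of $M$ and the
generalized literals $g$ among the facts over $U$ that satisfy
$M\models\req(g)$. For a ranking whose set of true facts is $T$, condition (C1)
says exactly that $M$ is a model of $R$.

For the ``only if'' direction, we rank members of $T$ by transfinite recursion.
An atom of $T$ is \emph{ready} if it is the positive head of an instance,
unblocked in $M$, whose $\beta^+\cup\gli\beta$ consists of true equalities and
facts already ranked. A generalized literal $g\in T$ is \emph{ready} if the
regular atoms of $\req(g)$ are already ranked. As long as some unranked member
of $T$ is ready, give one such member the next ordinal.

Let $M'\subseteq M$ be the set of atoms ranked when this stops. If $M'$
satisfies the body of a rule of $R$, then so does $M$, so the rule has a head
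$a\in M$. The generalized literals of the underlying instance lie in $T$ and
are ready, hence ranked. Then $a$ is ready, hence ranked. So $M'$ is a model of
$R$, and $M'=M$ by minimality. It follows that all of $T$ is ranked, which
gives (C1). The construction gives (C2) and the witnesses for true atoms, and
the definition of $T$ gives the witnesses for false generalized literals.

For the ``if'' direction, (C2) and the witnesses for false generalized literals
show that the set of true facts is $T$. So $M$ is a model of $R$. By (C2), a
witness for $a\in M$ yields a rule of $R$ with head $a$ whose body atoms all
precede $a$. By induction on rank, every model of $R$ contains $M$.
\end{proof}

\begin{example}\label{ex:omega}
Infinite ranks do occur. Take the GgP
\[
\begin{array}{rcl}
f(X,Y)\lor\naf f(X,Y)&\gets&\\
\lit{well}(Y)&\gets&Y=Y,\ [\forall X\cdot f(X,Y)\Rightarrow\lit{well}(X)]\\
\lit{ok}(Y)&\gets&Y=Y,\ [\forall X\cdot X=X\Rightarrow\lit{well}(X)]
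\end{array}
\]
with universe $\{x_0,x_1,\ldots\}$ and with $f$ the successor relation. The
atoms $\lit{well}(x_i)$ are derived one after another, and $\lit{ok}(x_0)$ only
after all of them.\footnote{So the statement in \cite[Section 5]{hvv} that
every atom in an open answer set of a gP appears at a finite stage has to be
amended to allow transfinite stages.}
\end{example}

\section{Guarded Open Answer Set Programming via Types}\label{sec:types}

In this section, we cut a ranking into small pieces and show how to assemble
such pieces into a ranking again. Fix an LGgP $P$ of width $w$.

A \emph{type} is a coherent ranking whose universe has at most $w$ elements
outside $C$. We draw these elements from one countably infinite supply, and
every set of types is understood to be closed under renaming them. For a fact
$d$, let $B_d$ consist of $C$ and the elements that occur in $d$.

\begin{definition}
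A type $\sigma$ \emph{answers} a demand $d$ of a type $\tau$ if
$B_d\subseteq B_\sigma$ and
\begin{enumerate}
\item[(A1)] $\sigma$ and $\tau$ have the same true facts over $B_d$, in the
same order,
\item[(A2)] $\rho_\sigma(a)\leq\rho_\tau(a)$ for each of these facts $a$, and
\item[(A3)] $d$ has a witness in $\sigma$.
\end{enumerate}
A set of types is \emph{saturated} if every demand of every member is answered
by a member.
\end{definition}

\begin{example}
For the program of the introduction, take a type whose true facts are
$f(x,y)<p(y)<p(x)$. Its demand $p(y)$ has a witness in the renamed copy
$f(y,z)<p(z)<p(y)$, and (A1) holds. But the copy raises the rank of $p(y)$, so
(A2) rejects it.
\end{example}

\begin{theorem}\label{th:types}
Let $P$ be an LGgP. A predicate $q$ is satisfiable w.r.t.\ $P$ iff some
saturated set contains a type with a true $q$-atom.
\end{theorem}

\begin{proof}
For the ``only if'' direction, take a ranking from Theorem~\ref{th:ranking}
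with a true $q$-atom. Restrict it to all subuniverses with at most $w$ elements
outside $C$. The restrictions are coherent, because (C1) and (C2) are universal
conditions, and one of them contains the $q$-atom. A demand and its witness
together involve at most $w$ elements outside $C$, and a restriction containing
these answers the demand, with equality in (A2). So the restrictions and their
renamings form a saturated set.

For the ``if'' direction, build a tree of types from the saturated set. The
root has a true $q$-atom. For each demand $d$ of each node $t$, add a child
that answers $d$, renamed so that its elements outside $B_d$ are new. The
elements that this child shares with $t$ are then exactly $B_d$. Let $U$ be the
union of all $B_t$.

The nodes containing a given element form a connected subtree. Say that a fact
is \emph{present} at $t$ if it is a fact over $B_t$. The nodes where a fact is
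present, if any, also form a connected subtree, whose top node we call the
\emph{origin} of the fact. By (A1), all these nodes agree on its truth. Write
$a\prec b$ if $a<_t b$ at some node $t$.

\medskip\noindent
\emph{Claim 1. The relation $\prec$ is well-founded.}

Suppose that a nonempty set $X$ of facts has no $\prec$-minimal member. Each
member is then present somewhere, and true wherever it is present. If members
of $X$ are present at $t$, let $x_t$ be the $<_t$-least of them. Call $t$
\emph{critical} if it is the origin of $x_t$. Critical nodes exist: take a node
of least depth at which a member of $X$ is present. Choose a critical $t$ with
$\rho_t(x_t)$ as small as possible.

Since $x_t$ is not $\prec$-minimal in $X$, it is present at a node $s$ with
$x_s\neq x_t$. This node is a descendant of $t$, and $x_t$ is present along the
whole path from $t$ to $s$. Let $u$ be the first node on the path with
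$x_u\neq x_t$. Then $x_u$ is not present at the parent of $u$, since by (A1) it
would lie below $x_t$ there. So $u$ is critical, and (A2) gives
\[
\rho_u(x_u)<\rho_u(x_t)\leq\rho_t(x_t),
\]
contrary to the choice of $t$.

\medskip\noindent
\emph{Claim 2. If any two members of a finite set $E\subseteq U$ lie in a
common node, then one node contains all of $E$.}

Assume $E\neq\emptyset$. For $x\in E$, let $t_x$ be the top node containing
$x$, and choose $z\in E$ with $t_z$ deepest. A node containing both $x$ and $z$
lies at or below both $t_x$ and $t_z$. The path to it from $t_x$ therefore
passes through $t_z$, so $t_z$ contains $x$.

\medskip
Declare a fact over $U$ true if it is true at some node, or if it is a
generalized literal that is present at no node. By Claim 1, $\prec$ extends to
a well-order of the true facts. This defines a ranking with universe $U$ that
agrees with each node on the truth and the order of the facts present there.
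Every demand is present at a node, and so has a witness in a child of that
node.

It remains to check coherence. Free rules satisfy (C1) trivially. If an
instance of another rule has a true body, then by loose guardedness any two
distinct values of its free variables occur together in a true regular atom,
and hence in a node. By Claim 2, it is an instance over some $B_t$, and (C1)
holds because it holds at $t$. In the same way, if $\phi[\by]$ is true for a
fact $\forall\bY\cdot\phi\Rightarrow\psi$, then one node contains both $\by$ and
the elements of this fact, and (C2) is inherited from that node. By
Theorem~\ref{th:ranking}, $q$ is satisfiable.
\end{proof}

\section{Satisfiability Checking with Bounded Ranks}\label{sec:bounded}

In this section, we replace the ordinals in a saturated set by bounded numbers.
We would like to keep only the types whose ranks are least, but lowering one
rank may force another one up. We therefore keep one type for each order in
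which the ranks can be minimized, and compute new ranks from that order.

A \emph{list} of a type $\tau$ is an enumeration $L=(b_1,\ldots,b_k)$ of its
true facts, without repetitions and in any order. The \emph{code} of the fact
$a=b_j$ is
\[
\code_{\tau,L}(a)=(c_1,\ldots,c_j,\infty),\qquad\text{where}\quad
c_i=\begin{cases}
(0,\rho_\tau(b_i))&\text{if }a\leq_\tau b_i,\\
(1,\rho_\tau(b_i))&\text{if }a>_\tau b_i.
\end{cases}
\]
Pairs are compared lexicographically and are smaller than $\infty$. Codes are
compared lexicographically too. The next lemma says that codes can take over
the role of ranks.

\begin{lemma}\label{lem:code}
Let $L$ be a list of a type $\tau$.
\begin{enumerate}
\item[\textup{(1)}] If $a<_\tau a'$, then
$\code_{\tau,L}(a)<\code_{\tau,L}(a')$.
\item[\textup{(2)}] Let $\sigma$ answer a demand $d$ of $\tau$, and let $A$ be
their common set of true facts over $B_d$. Then $\sigma$ has a list $L'$ with
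$\code_{\sigma,L'}(a)\leq\code_{\tau,L}(a)$ for all $a\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $b_j$ be whichever of $a$ and $a'$ is listed first. Each of the first
$j$ entries for $a$ is at most the corresponding entry for $a'$. If $b_j=a$,
then entry $j$ is smaller for $a$. If $b_j=a'$, then entry $j+1$ is a pair for
$a$ and $\infty$ for $a'$.

(2) Let $b_1,\ldots,b_{i-1}$ be the longest prefix of $L$ that lies in $A$, and
begin $L'$ with it. By (A1) and (A2), none of the first $i-1$ entries increases
in the code of any $a\in A$. This settles the facts in the prefix, however $L'$
continues.

Suppose that the set $A'$ of the remaining facts of $A$ is nonempty. Then $b_i$
exists and is not in $A$. We choose the $i$-th member $b$ of $L'$ so that entry
$i$ strictly decreases for every $a\in A'$.
\begin{itemize}
\item If some member of $A'$ is below $b_i$ in $\tau$, let $b$ be the greatest
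such member. For $a\in A'$ we have $a\leq_\sigma b$ iff $a\leq_\tau b_i$, so
the first component of entry $i$ is unchanged. The second decreases, as
$\rho_\sigma(b)\leq\rho_\tau(b)<\rho_\tau(b_i)$.
\item Otherwise, let $b$ be the greatest member of $A'$. The first component of
entry $i$ then drops from $1$ to $0$ for every $a\in A'$.
\end{itemize}
The rest of $L'$ is arbitrary.
\end{proof}

The \emph{shape} of a type consists of its universe, its true facts and their
order. Coherence, demands, witnesses and lists depend only on shapes; the
actual ranks matter only in (A2). Let $n$ be the size of $P$, and put
\[
N=n\,(|C|+w)^w,\qquad K=(w+1)(N+1)^{2N+1}.
\]
Over the universe of a type there are at most $N$ facts and at most $N$ rule
instances.

\begin{theorem}\label{th:compress}
For every saturated set $S$ there is a saturated set with the same shapes in
which all ranks are smaller than $K$.
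\end{theorem}

\begin{proof}
Let $\tau\in S$ and let $L=(b_1,\ldots,b_k)$ be a list of $\tau$. Call
$(\tau,L)$ \emph{minimal} if $(\rho_\tau(b_1),\ldots,\rho_\tau(b_k))$ is
lexicographically least among the types in $S$ with the shape of $\tau$. The
lexicographic order on $k$-tuples of ordinals is a well-order, so each shape in
$S$ and each of its lists determine exactly one minimal pair.

Up to renaming, there are at most $w+1$ universes. On each of them, a shape and
a list are two repetition-free sequences of facts, with at most $(N+1)^N$
choices for each. Renaming preserves minimality and codes, and a pair has at
most $N$ codes. Hence all minimal pairs together have at most $K$ distinct
codes. Number these codes $0,1,\ldots$ in increasing order. For a minimal pair
$(\tau,L)$, let $\tau_L$ result from $\tau$ by giving each true fact the number
of its code as its rank. By Lemma~\ref{lem:code}(1), $\tau_L$ is a type with
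the shape of $\tau$.

We show that the set of all $\tau_L$ is saturated. Let $d$ be a demand of
$\tau_L$, and hence of $\tau$. Take a $\sigma\in S$ that answers it for $\tau$,
and take $A$ and $L'$ as in Lemma~\ref{lem:code}(2). Let $(\sigma',L')$ be the
minimal pair in which $\sigma'$ has the shape of $\sigma$. Passing from
$\sigma$ to $\sigma'$ changes no first component in any code, and it does not
lexicographically increase any prefix of the tuple of ranks along $L'$. Thus
\[
\code_{\sigma',L'}(a)\leq\code_{\sigma,L'}(a)\leq\code_{\tau,L}(a)
\qquad\text{for all }a\in A.
\]
This is (A2) for $\sigma'_{L'}$ and $\tau_L$. Conditions (A1) and (A3) hold
because the shapes are those of $\sigma$ and $\tau$.
\end{proof}

The bound concerns the ranks inside each type. The open answer set assembled
from the types may still need infinite ranks, as in Example~\ref{ex:omega}.

\begin{theorem}\label{th:upper}
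Satisfiability w.r.t.\ an LGgP of size $n$ and width $w$ can be decided in
deterministic time $2^{n^{O(w)}}$. It is thus in \EEXP, and in \EXP{} for
LGgPs of bounded width.
\end{theorem}

\begin{proof}
Generate the types with ranks below $K$, up to renaming. There are at most
$(w+1)(K+1)^N=2^{O(N^2\log N)}$ candidates. As long as a remaining type has a
demand that no renaming of a remaining type answers, delete it. Accept if a
type with a true $q$-atom survives.

The survivors form a saturated set, and no member of a saturated set with ranks
below $K$ is ever deleted. The algorithm is therefore correct by
Theorems~\ref{th:types} and~\ref{th:compress}. Coherence and (A1)--(A3) can be
tested in time polynomial in $N$, and there are at most $w^w\leq N$ ways to
match $B_d\setminus C$ with elements of another type. The total time is
$2^{O(N^2\log N)}$, where $N=n^{O(w)}$ and $w\leq n$.
\end{proof}

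\section{Simulating Alternating Machines using Guarded Programs}\label{sec:hard}

In this section, we prove the matching lower bounds. By \cite{cks}, \EEXP{} is
the class of languages accepted by alternating Turing machines in exponential
space, and \EXP{} the class accepted by such machines in polynomial space. We
use the familiar encoding in which an element stands for a configuration and a
tuple of bits for a tape cell; compare \cite{graedel,cgk}.

\begin{theorem}\label{th:lower}
Satisfiability checking w.r.t.\ GPs is \EEXP-hard. It is \EXP-hard for GPs of
width and arity at most $2$.
\end{theorem}

\begin{proof}
Take an alternating machine with the input built into its control. It starts on
a blank circular tape of $2^m$ cells, where $m\geq2$ is polynomial in the input
length. A configuration assigns to each cell a \emph{symbol}: the content of
the cell, together with the state if the head is there. Initially, cell $0$
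holds $s_0$ and all other cells hold $\Box$. We may assume that every
configuration has a first and a second successor, a halting configuration being
its own. For $i=1,2$, a cell with symbol $s$ and neighbouring symbols $s^-,s^+$
holds $\delta_i(s^-,s,s^+)$ in the $i$-th successor. Acceptance is defined
inductively: a configuration is accepted if its state is accepting, or is
existential and some successor is accepted, or is universal and both successors
are accepted.

Cells are addressed by $m$-tuples of the constants $0$ and $1$. Let
$\bZ=Z_1,\ldots,Z_m$, and let $\bZ[j|b]$ be $\bZ$ with the bit $b$ in place of
$Z_j$. An address ends in a maximal block of equal bits $b$, so it is an
instance of one of the $2m$ \emph{patterns}
\[
b^m\qquad\text{and}\qquad Z_1,\ldots,Z_{m-k-1},\,1-b,\,b^k\quad(1\leq k<m).
\]
Subtracting or adding $1$ modulo $2^m$ changes only the constant positions of a
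pattern $\bv$. Call the results $\bv^-$ and $\bv^+$.

The program has a further constant $c$, a predicate $[s]$ for each symbol $s$,
and the following rules, for $i=1,2$, all $1\leq j\leq m$, all patterns $\bv$
and all symbols:
\[
\begin{array}{lrcl}
r_1:&\lit{next}_i(X,Y)\lor\naf\lit{next}_i(X,Y)&\gets&\\
r_2:&\lit{addr}(c,c,0^m)&\gets&c=c\\
r_3:&\lit{addr}(X,Y,0^m)&\gets&\lit{next}_i(X,Y)\\
r_4:&\lit{addr}(X,Y,\bZ[j|1])&\gets&\lit{addr}(X,Y,\bZ[j|0])\\
r_5:&[s_0](c,0^m)&\gets&c=c\\
r_6:&[\Box](c,\bZ[j|1])&\gets&\lit{addr}(c,c,\bZ[j|1])\\
r_7:&[\delta_i(s^-,s,s^+)](Y,\bv)&\gets&\lit{addr}(X,Y,\bv),\ \lit{next}_i(X,Y),\\
&&&[s^-](X,\bv^-),\ [s](X,\bv),\ [s^+](X,\bv^+)\\
r_8:&&\gets&[s](X,\bZ),\ [s'](X,\bZ)\qquad(s\neq s')\\
r_9:&\lit{acc}_i(X)&\gets&\lit{next}_i(X,Y),\ \lit{acc}(Y)\\
r_{10}:&\lit{acc}(X)&\gets&[s](X,\bZ),\ \gamma\\
r_{11}:&q(c)&\gets&\lit{acc}(c)
\end{array}
\]
Rule $r_{10}$ is included with $\gamma$ empty if $s$ has an accepting state,
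with $\gamma=\{\lit{acc}_i(X)\}$ for each $i$ if it has an existential state,
and with $\gamma=\{\lit{acc}_1(X),\lit{acc}_2(X)\}$ if it has a universal
state. The program is computable in polynomial time, and each non-free rule is
guarded by its first body atom.

In an open answer set, say that $x$ \emph{carries} a configuration if
$[s](x,\mathbf z)$ is true whenever cell $\mathbf z$ of that configuration
holds $s$. By $r_2$--$r_7$, the element $c$ carries the initial configuration.
Moreover, if $x$ carries a configuration and $\lit{next}_i(x,y)$ is true, then
$y$ carries its $i$-th successor. All addresses in derived atoms are tuples of
bits, so by $r_8$ an element that carries a configuration has no other true
symbol atoms. Induction on the derivation of $\lit{acc}(x)$ now shows that, if
this atom is true and $x$ carries a configuration, then that configuration is
accepted. Hence the machine accepts if $q$ is satisfiable.

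Conversely, suppose that the machine accepts. Let $U$ consist of $0$, $1$ and
the reachable configurations, with $c$ the initial one. Let $M$ be the closure
of the actual successor relations $\lit{next}_i$ under $r_2$--$r_7$ and
$r_9$--$r_{11}$. Every symbol atom in $M$ describes its configuration
correctly, so $r_8$ is satisfied and $(U,M)$ is an open answer set. Each
reachable configuration carries itself. By induction on acceptance,
$\lit{acc}(x)\in M$ for every accepted configuration $x\in U$, and so
$q(c)\in M$.

For the second statement, start from a machine for which $2^m$ is polynomial.
Instantiate the variables $Z_j$ by bits in all ways, and move each address into
the name of its predicate. This gives a GP of polynomial size, with variables
$X,Y$ only and arity at most $2$, to which the same argument applies.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together give the main theorem of
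\cite{hvv}, extended to LGgPs.

\begin{theorem}
Satisfiability checking is \EEXP-complete w.r.t.\ each of the classes of GPs,
LGPs, GgPs and LGgPs. For each of them it is \EXP-complete when the width is
bounded by a fixed $w\geq2$, with or without a fixed bound of at least $2$ on
the arity. In particular, it is \EXP-complete w.r.t.\ bound GgPs.
\end{theorem}

In \cite{hvv}, GgPs are also shown to be equivalent to alternation-free guarded
fixed point logic and to Datalog \textsc{lite}, in the sense that the three
satisfiability problems reduce to one another in polynomial time. This follows
from the theorem above and the known \EEXP-completeness of the other two
problems \cite{graedel,gw,lite}. We have not reproved the correctness of the
particular translations given in \cite{hvv}, which our argument does not use.

\section{Conclusions and Directions for Further Research}\label{sec:concl}

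We determined the complexity of (loosely) guarded open answer set programming,
with and without generalized literals, by type elimination and one machine
encoding. The work done by tree automata in the earlier proof is done here by
two elementary arguments: the minimal counterexample in Claim~1 of
Theorem~\ref{th:types}, and the recoding of ranks in
Section~\ref{sec:bounded}.

We made no attempt to optimize $K$, and the algorithm generates all types
before it deletes any. It would be useful to know how many ranks are really
needed, and whether types can be generated on demand. Another question is
whether the argument extends to alternating fixed points, and so to the full
theorem of \cite{gw}.

\end{document}
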